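# Finite Solution Lists for Mixed-Integer Random Convex Programs and a Linear Fractional Helly Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract—** A convex program with $n$ continuous and $d$ integer variables can have exponentially many support constraints, that is, constraints violated by the solution computed from all the others. We show that the count becomes linear when the single solution is replaced by a finite list of points whose length does not depend on the size of the domain. In any feasible family of compact convex constraints, all but $n+2d$ constraints contain a point of the list computed from the others. No such rule can guarantee fewer than $n+d$ exceptions. For independent, identically distributed constraints and a fixed cost budget met by some robustly feasible point, $O((n+d+\ln(1/\beta))/\epsilon)$ samples give, with confidence $1-\beta$, a list that serves a new constraint with probability $1-\epsilon$. The lists are exponentially long in the dimension. We also prove that if a fraction $\alpha$ of the $(n+2d+1)$-tuples of a finite family of convex sets share a mixed-integer point, then a fraction $c(n,d)\,\alpha$ of the sets share one. For $d=1$ we reach the optimal tuple size $n+2$.

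## I. INTRODUCTION

A standard way to handle an uncertain convex constraint is to enforce $N$ random samples of it. The resulting guarantee rests on a count. In $n$ continuous variables, at most $n$ constraints are violated by the solution computed from the remaining ones. The sampled solution therefore violates a new constraint with probability at most $n/(N+1)$ on average [1], with a binomial tail [2].

Calafiore, Lyons and Fagiano [3] carried this reasoning to $\mathbb R^n\times\mathbb Z^d$. There the count is $h-1$, where $h=(n+1)2^d$ is the Helly number [4], [5]. They suggested that mixed-integer problems may be harder to protect against uncertainty, and left open whether another approach could do better. Their method was extended to other domains in [6]. The exponential can be avoided by a union bound over the integer assignments [7], which depends on the size of the domain. It can also be avoided by Vapnik–Chervonenkis arguments [8], which require constraints of bounded complexity.

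In this paper we allow arbitrary convex constraints and compact domains of any size. We let the decision maker prepare a finite *list* of designs and select one after the uncertainty is revealed, as in finite adaptability [9]. Our main structural result is that the count $h-1$ then falls to $n+2d$. It has three consequences.

1. If the cost budget can be met robustly, the list fails on a new constraint with expected probability at most $(n+2d)/(N+1)$, with an exponential tail. Over $T\ge n+d$ rounds, the best worst-case expected number of failures is $(n+d)\ln\frac{T}{n+d}$, up to an additive $n+2d$.
2. If every design within the budget has violation probability at least $\epsilon$, the sampled program meets the budget with probability $O((1-\epsilon)^{N-n-2d})$ as $\epsilon\to1$, for fixed $n$, $d$ and $N\ge n+2d$. The corresponding exponent in [3] is $N-h+2$.
3. The fractional Helly theorem for $\mathbb R^n\times\mathbb Z^d$ holds with linear dependence on the fraction of intersecting tuples, for tuples of size $n+2d+1$.

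The third result bears on a known contrast. The fractional Helly theorem of Katchalski and Liu [10] has linear dependence in the continuous case. The usual proof of this adapts to integer points, but needs tuples of size $h$ (see [11, Section 8] for $n=0$). Bárány and Matoušek [12] showed that tuples of size $d+1$ suffice in $\mathbb Z^d$; see [5], [13] for extensions. Their argument uses hypergraph supersaturation and gives a far weaker dependence. To our knowledge, linear dependence was previously known only with the Helly number as tuple size.

The results have limits. The lists are exponentially long in $n+d$, and we make no algorithmic claim. Cost enters through a budget fixed in advance, and we do not bound the violation probability of the sampled optimizer itself. For $d\ge2$ we have not closed the gap between $n+d$ and $n+2d$.

Several ingredients are borrowed. Lemma 1 refines Radon's proof of Helly's theorem. Covering the intersection of a subfamily by a finite net follows Frankl, Jung and Tomon [14], who treat volume instead of integer points. Enumerating residues modulo a polynomially large integer is an idea of Dadush, Eisenbrand and Rothvoss [15]. The tail estimate in Theorem 3 combines backwards analysis [16] with the use of monotone error regions, as in [17].

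Section II treats deterministic constraint sets, and Section III treats random ones. Section IV derives the fractional Helly theorem. Section V states what remains open.

## II. PREDICTING A CONSTRAINT FROM THE OTHERS

Let $m=n+d\ge1$ and $M=\mathbb R^n\times\mathbb Z^d$. Let $\pi$ be the projection onto the last $d$ coordinates. Fix a compact convex set $X\subset\mathbb R^m$. The constraints are compact convex sets $C_j\subset X$, indexed by a finite set $K$, and we write
$$C(K):=X\cap\bigcap_{j\in K}C_j .$$
The family is *feasible* if $C(K)\cap M\ne\emptyset$.

**Definition 1 (List Rule):** A *list rule* assigns a finite subset of $M$ to $X$ and an unordered finite family of constraints. The length of the list must be bounded by a function of $n$, $d$ and the number of constraints only. Constraint $i\in K$ is *missed* if $C_i$ contains no point of the list assigned to $K\setminus i$.

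If the rule returns the unique optimizer of a cost, the missed constraints are the usual support constraints. We use the constants
$$k:=n+2d,\qquad \theta:=\frac1{2(m+1)^2},\qquad q:=2(m+1)^3,$$
$$\ell:=\big(17(m+1)^2\big)^m,\qquad L:=q^d\ell .$$

### A. Constraints in an Affine Subspace

We first show that most constraints contain a scaled copy of the difference body of the intersection of the others. We need a classical property of the centroid [18, Section 2.3].

**Fact 1:** Let $G\subset\mathbb R^m$ be nonempty, compact and convex, with centroid $g$ in its affine hull. Then $-(G-g)\subset m(G-g)$, and hence $G-G\subset(m+1)(G-g)$.

**Lemma 1:** Let $A$ be an affine subspace that meets $C(K)$. Put $B_i:=A\cap C(K\setminus i)$ and $D_i:=B_i-B_i$. For all but at most $m$ indices $i\in K$, there is $g\in B_i+D_i$ with
$$g+\theta D_i\subset C_i .$$

*Proof:* Translate so that $0\in A\cap C(K)$, and let $G_i:=C_i\cap D_i$. We claim that
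$$B_i\subset(m+1)(G_i-G_i) \tag{1}$$
for all but at most $m$ indices.

Suppose that (1) fails for $m+1$ indices. For each of them choose $u_j\in B_j$ outside $(m+1)(G_j-G_j)$. These vectors are linearly dependent. Separating the coefficients by sign splits the $m+1$ indices into disjoint sets $I$ and $J$ with
$$y:=\sum_{j\in I}\lambda_ju_j=\sum_{j\in J}\lambda_ju_j,\qquad\lambda_j\ge0 ,$$
where an empty sum is zero. After scaling, and exchanging $I$ and $J$ if necessary, the largest coefficient is $\lambda_i=1/(m+1)$ with $i\in I$. The coefficients on each side then sum to at most one.

Any index $s\in K$ is absent from at least one side. The vectors on that side all lie in $C_s$, as does $0$, so $y\in C_s$. Also $y\in A\cap X$. Thus $y\in C_i\cap B_i\subset G_i$.

Now consider
$$y':=y-\lambda_iu_i=\sum_{j\in I\setminus i}\lambda_ju_j .$$
The first expression gives $y'\in D_i$, because $y$ and $\lambda_iu_i$ lie in $B_i$. The second gives $y'\in C_i$. Hence $y'\in G_i$, and $u_i=(m+1)(y-y')$ contradicts the choice of $u_i$. This proves the claim.

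If (1) holds, let $g$ be the centroid of $G_i$. By Fact 1,
$$D_i\subset2(m+1)(G_i-G_i)\subset2(m+1)^2(G_i-g).$$
Therefore $g+\theta D_i\subset G_i\subset C_i$, and $g\in D_i\subset B_i+D_i$. ∎

### B. Mixed-Integer Constraints

The copy found in Lemma 1 may contain no point of $M$. We remedy this by choosing $A$ according to the integer points in one residue class.

**Definition 2 (Residue Flat):** For $r\in\{0,\dots,q-1\}^d$, let $M_r:=\mathbb R^n\times(r+q\mathbb Z^d)$. If a compact convex set $C$ meets $M_r$, define
$$A_r(C):=\mathbb R^n\times\operatorname{aff}\pi(C\cap M_r).$$
Write $e_r(C):=\dim A_r(C)-n$, which lies in $\{0,\dots,d\}$.

**Lemma 2:** Suppose that $C$ meets $M_r$, and put $B:=C\cap A_r(C)$ and $D:=B-B$. There is a set $Q_r(C)\subset M$ of at most $\ell$ points that meets $g+\theta D$ for every $g\in B+D$.

*Proof:* Let $e=e_r(C)$. Choose $b_0,\dots,b_e\in C\cap M_r$ with affinely independent projections. These points lie in $B$. The vectors $v_s:=b_s-b_0$ satisfy $v_s\in D$ and $\pi(v_s)\in q\mathbb Z^d$.

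If $D=\{0\}$, take $Q_r(C)=\{b_0\}$. Otherwise $D$ is the unit ball of a norm $\|\cdot\|$ on its span. Let $Y$ be a maximal subset of $b_0+2D$ with pairwise distances greater than $\theta/2$. Comparing volumes of balls gives
$$|Y|\le(1+8/\theta)^m\le\ell .$$
Every point of $B+D\subset b_0+2D$ is within $\theta/2$ of $Y$.

Each $y\in Y$ lies in $A_r(C)$, so $\pi(y-b_0)=\sum_{s=1}^e t_s\pi(v_s)$ for some reals $t_s$. Choose $\tau_s$ with $|\tau_s|\le1/(2q)$ and $q(t_s+\tau_s)\in\mathbb Z$. The point $\hat y:=y+\sum_s\tau_sv_s$ belongs to $M$, and
$$\|\hat y-y\|\le\frac d{2q}\le\frac\theta2 .$$
The set $Q_r(C):=\{\hat y:y\in Y\}$ has the required property. ∎

Fix one such set for each $C$ and $r$, and put $Q_r(C)=\emptyset$ if $C$ does not meet $M_r$. Our two list rules are
$$Q(K):=\bigcup_rQ_r(C(K)),\qquad \overline Q(K):=\bigcup_{I\subset K,\ |I|\le k}Q(I). \tag{2}$$
Their lengths are at most $L$ and $L(|K|+1)^k$, respectively. The list $\overline Q$ can only grow when constraints are added.

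**Definition 3 (Pivotal Constraint):** Suppose that $C(K)$ meets $M_r$. An index $i\in K$ is *$r$-pivotal* in $K$ if $e_r(C(K\setminus i))>e_r(C(K))$.

**Lemma 3:** Suppose that $C(K)$ meets $M_r$. Among the indices that are not $r$-pivotal, at most $m$ satisfy $C_i\cap Q_r(C(K\setminus i))=\emptyset$.

*Proof:* Apply Lemma 1 with $A=A_r(C(K))$. If $i$ is not pivotal, then $A_r(C(K\setminus i))$ contains $A$ and has the same dimension, so it equals $A$. Thus $B_i$ is the set $B$ of Lemma 2 for $C=C(K\setminus i)$. Unless $i$ is an exception in Lemma 1, $C_i$ contains a set $g+\theta D_i$ with $g\in B_i+D_i$. By Lemma 2, this set meets $Q_r(C(K\setminus i))$. ∎

There may be many pivotal indices, but at most $d$ deletions eliminate them all.

**Theorem 1:** In every feasible family, the rule $\overline Q$ misses at most $n+2d$ constraints.

*Proof:* Suppose that a set $K_0\subset K$ of $k+1$ constraints is missed. Choose $r$ such that $C(K_0)$ meets $M_r$. While the current set has an $r$-pivotal index, delete one such index. Each deletion increases $e_r$, so there are at most $d$ deletions.

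The remaining set $K_1$ has no pivotal index, and $|K_1|\ge k+1-d=m+1$. By Lemma 3, some $i\in K_1$ has $C_i\cap Q(K_1\setminus i)\neq\emptyset$. Since $|K_1\setminus i|\le k$, we have $Q(K_1\setminus i)\subset\overline Q(K\setminus i)$. So $i$ is not missed, a contradiction. ∎

For one integer variable, a different rule gives the optimal count with short lists. It uses the continuous bound of [1] in the following form.

**Fact 2:** Minimize a continuous convex cost over a nonempty intersection of a compact convex domain in $\mathbb R^n$ with finitely many closed convex constraints, breaking ties by the Euclidean norm. At most $n$ constraints change the solution when removed individually.

Indeed, the points of the domain that are strictly preferred to the solution form a convex set. By Helly's theorem, at most $n$ constraints suffice to exclude it.

**Theorem 2:** For $d=1$ there is a list rule with at most $|K|+1$ points that misses at most $n+1$ constraints of any feasible family.

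*Proof:* Write $H_t:=\mathbb R^n\times\{t\}$. Given a feasible family $K$, let $t$ be the least integer for which $C(K)$ meets $H_t$. The list consists of the following points.

- The point of least norm in $C(K)\cap H_t$.
- For each $s\in K$ with $C(K\setminus s)\cap H_{t-1}\ne\emptyset$, the point of this set nearest to $C_s$, with ties broken by the norm.

Let $W$ be the set of indices $j$ for which $C(K\setminus j)$ meets $H_{t-1}$. By convexity, deleting an index outside $W$ leaves $t$ unchanged. If $W=\emptyset$, Fact 2 applied in $H_t$ shows that at most $n$ constraints are missed.

Otherwise fix $s\in W$, and minimize the distance to $C_s$ over $C(K\setminus s)\cap H_{t-1}$. Let $x$ be the solution. Let $S$ be the set of at most $n$ constraints whose removal changes it. The optimal distance is positive because $C(K)$ does not meet $H_{t-1}$. It becomes zero when any $j\in W\setminus s$ is removed. Hence $W\subset S\cup\{s\}$.

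Deleting an index $i\notin S\cup\{s\}$ therefore changes neither $t$ nor $x$. So $x$ is in the list of $K\setminus i$, and $x\in C_i$. ∎

### C. Examples

*Touching constraints.* Take $C_1=[-a,0]$ and $C_2=[0,b]$ with $0<a\le b$. They share only one point, yet $C_2$ contains a copy of $C_1$ placed next to $C_1$. This is why Lemma 1 allows $g\notin B_i$, and why our lists include points that violate observed constraints.

*A lower bound.* Fix any list rule, and let $L'$ bound its length on $m-1$ constraints. Take an integer $R>mL'$, the domain $X=[1,R]^m$, and the constraints $C_j=\{x\in X:x_j=a_j\}$ for $j=1,\dots,m$. Draw $a$ uniformly from $\{1,\dots,R\}^m$.

The list computed without $C_j$ is independent of $a_j$, so it meets $C_j$ with probability at most $L'/R<1/m$. For some $a$, all $m$ constraints are therefore missed. Thus Theorem 2 is optimal, and Theorem 1 is optimal up to an additive $d$.

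## III. RANDOM CONSTRAINTS

Let $X_0\subset\mathbb R^m$ be compact and convex, and let $f(\cdot,\delta)$ be convex and lower semicontinuous for every $\delta\in\Delta$. Draw $\delta^{(1)},\delta^{(2)},\dots$ independently from a distribution $\mathbb P$ on $\Delta$. The sampled program is
$$J_N^*:=\min\{c^\top x:\ x\in X_0\cap M,\ f(x,\delta^{(j)})\le0,\ j=1,\dots,N\},$$
with $J_N^*=+\infty$ if it is infeasible.

Fix a budget $\gamma$. We apply Section II to
$$X:=\{x\in X_0:c^\top x\le\gamma\},\qquad C_j:=\{x\in X:f(x,\delta^{(j)})\le0\}.$$
Write $[N]=\{1,\dots,N\}$. We assume throughout that the events considered are measurable, which is automatic when $\Delta$ is countable.

**Definition 4 (Violation Probability of a List):** For a finite set $S\subset M$, let
$$V(S):=\mathbb P\{\delta:\ f(x,\delta)>0\text{ for all }x\in S\cap X\}.$$
This is the probability that no listed design within the budget satisfies a new constraint.

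**Assumption 1:** Some point $p\in X\cap M$ satisfies $V(\{p\})=0$.

The list rules do not use $p$ or $\mathbb P$.

### A. Main Results

**Theorem 3:** Let Assumption 1 hold, and put $\overline V_N:=V(\overline Q([N]))$. Then
$$\mathbb E\,\overline V_N\le\frac{n+2d}{N+1}. \tag{3}$$
For even $N\ge2$ and $\epsilon\in(0,1)$,
$$\mathbb P^N\{\overline V_N>\epsilon\}\le2^{(n+2d)/2}\,e^{-\epsilon N/8}. \tag{4}$$
In particular, for $\beta\in(0,1)$, any even $N\ge\big(3(n+2d)+8\ln(1/\beta)\big)/\epsilon$ gives $\overline V_N\le\epsilon$ with probability at least $1-\beta$.

*Proof:* Let $Z_t$ be the indicator that $C_t$ contains no point of $\overline Q([t-1])$. Its conditional mean given the first $t-1$ samples is $\overline V_{t-1}$. Almost surely the family $[t]$ is feasible, so at most $k$ of its members are missed. Exchangeability gives $\mathbb EZ_t\le k/t$, which is (3).

For (4), let $Z:=\sum_{t=N/2+1}^NZ_t$. Apply a uniformly random permutation to the $N$ samples, which preserves their distribution. Condition on the samples and reveal the permutation from the last position to the first.

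Once the positions after $t$ are revealed, $Z_{t+1},\dots,Z_N$ are determined. Position $t$ is then uniform among the remaining $t$ samples. By Theorem 1, $Z_t=1$ with conditional probability at most $k/t$. Hence
$$\mathbb E\,2^{Z}\le\prod_{t=N/2+1}^N\Big(1+\frac kt\Big)\le2^k. \tag{5}$$

In forward time, $2^{-Z_t}$ has conditional mean $1-\overline V_{t-1}/2$. It follows that
$$\mathbb E\Big[2^{-Z}\prod_{t=N/2+1}^N(1-\overline V_{t-1}/2)^{-1}\Big]=1 .$$
Since the lists grow, the event $E:=\{\overline V_N>\epsilon\}$ implies $\overline V_{t-1}>\epsilon$ for all $t\le N$. Thus
$$\mathbb E[2^{-Z}\mathbf 1_E]\le(1-\epsilon/2)^{N/2}\le e^{-\epsilon N/4}. \tag{6}$$
By the Cauchy–Schwarz inequality, $\mathbb P^N(E)^2$ is at most the product of the left sides of (5) and (6). This gives (4). ∎

Over many rounds, the extra $d$ in (3) is paid only once. The shorter list $Q$, whose length bound does not depend on $N$, suffices for this.

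**Theorem 4:** Let $T\ge m$. Under Assumption 1,
$$\sum_{N=0}^{T-1}\mathbb E\,V(Q([N]))\le m\ln\frac Tm+m+d. \tag{7}$$
For every list rule there is a program satisfying Assumption 1 for which the corresponding sum is at least $m\ln(T/m)$.

*Proof:* Choose $r$ with $p\in M_r$. Almost surely, every $C([t])$ meets $M_r$. The sum in (7) is the expected number of times $t\le T$ at which $C_t$ contains no point of $Q([t-1])$.

Whenever $t$ is $r$-pivotal in $[t]$, we have $e_r(C([t]))<e_r(C([t-1]))$. This occurs at most $d$ times. By Lemma 3 and exchangeability, the probability that $t$ is missed in $[t]$ without being pivotal is at most $\min(1,m/t)$. Summing over $t$ proves (7).

For the lower bound, fix a rule, and let $L'$ bound its length on at most $T$ constraints. Take large integers $b$ and $H$, the domain $X=[0,b^H]^m$, and a budget that is not binding. Draw a hidden point $a$ uniformly from $\{0,\dots,b^H-1\}^m$, and write each coordinate with $H$ digits in base $b$.

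A random constraint chooses $(j,s)$ uniformly from $[m]\times[H]$. It requires $x_j$ to lie in the convex hull of the integers whose first $s$ digits agree with those of $a_j$. The point $a$ satisfies every constraint, so Assumption 1 holds.

Call time $t$ a *record* if its depth $s$ exceeds all earlier depths drawn for the same coordinate $j$. At a record, the current list is independent of digit $s$ of $a_j$, even given all other digits. The $b$ values of this digit give disjoint intervals. So the list fails with conditional probability at least $1-L'/b$.

By exchangeability, the probability of a record at time $t$ is $1/t$ times the expected number of coordinates having a unique deepest sample among the first $t$. As $H\to\infty$, this probability tends to
$$\frac mt\Big(1-\big(1-\tfrac1m\big)^t\Big).$$
Since $\sum_{t\ge1}(1-1/m)^t/t=\ln m$, these limits sum over $t\le T$ to at least $m\ln((T+1)/m)$. For large $H$ and $b$, the expected number of failures therefore exceeds $m\ln(T/m)$ on average over $a$. It does so for some fixed $a$. ∎

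### B. Budgets That Cannot Be Met Reliably

We now drop Assumption 1. The next result concerns the optimal value of the ordinary sampled program, and lists appear only in its proof.

**Theorem 5:** Suppose that $V(\{x\})\ge\epsilon$ for every $x\in X\cap M$. Then, for $N\ge n+2d$,
$$\mathbb P^N\{J_N^*\le\gamma\}\le q^d\binom Nm\sum_{s=0}^d\binom{N-m}s\big(\ell(1-\epsilon)\big)^{N-m-s}. \tag{8}$$

*Proof:* Fix $r$ and put $\eta:=\ell(1-\epsilon)$. Let $E_{t,e}$ be the event that $C([t])$ meets $M_r$ and $e_r(C([t]))\ge e$. Let $a_{t,e}$ be its probability.

On $E_{t,e}$, Lemma 3 shows that all but at most $m$ indices $i\in[t]$ are of one of two kinds.

- The index is pivotal, so $e_r(C([t]\setminus i))\ge e+1$. This condition has probability $a_{t-1,e+1}$.
- The set $C_i$ meets $Q_r(C([t]\setminus i))$, and $e_r(C([t]\setminus i))\ge e$. This has probability at most $\eta\,a_{t-1,e}$, because $C_i$ is independent of the other constraints and contains each fixed point of $M$ with probability at most $1-\epsilon$.

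Counting indices and taking expectations gives, for $t>m$,
$$(t-m)\,a_{t,e}\le t\,(a_{t-1,e+1}+\eta\,a_{t-1,e}).$$
The numbers $b_{t,e}:=a_{t,e}/\binom tm$ therefore satisfy
$$b_{t,e}\le b_{t-1,e+1}+\eta\,b_{t-1,e},\qquad b_{m,e}\le1,\qquad b_{t,d+1}=0 .$$
Iterating from $t=N$ down to $t=m$ yields
$$b_{N,0}\le\sum_{s=0}^d\binom{N-m}s\eta^{N-m-s}.$$
Finally, $J_N^*\le\gamma$ means that $E_{N,0}$ occurs for at least one of the $q^d$ classes. ∎

**Remark 1:** Bound (8) is useful only for $\epsilon$ close to one, where it is $O((1-\epsilon)^{N-n-2d})$. The exponent cannot exceed $N-n-d$. To see this, take $X=[1,R]^m$ and the constraint $x_j=a$, with $(j,a)$ uniform in $[m]\times[R]$. The hypothesis holds with $1-\epsilon=1/R$, and the sampled program is feasible with probability at least $(m!/m^m)R^{-(N-m)}$.

## IV. APPLICATION TO THE FRACTIONAL HELLY THEOREM

**Theorem 6:** Let $k=n+2d$, and let $\mathcal F$ be a family of $s\ge k+1$ convex sets in $\mathbb R^{n+d}$. Suppose that at least $\alpha\binom s{k+1}$ of its subfamilies of size $k+1$ have a common point in $\mathbb R^n\times\mathbb Z^d$, where $\alpha>0$. Then some point of $\mathbb R^n\times\mathbb Z^d$ lies in at least
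$$\frac{\alpha s}{(k+1)^2\,2^kL}$$
members of $\mathcal F$. For $d=1$, the same statement holds for subfamilies of size $n+2$, with the bound $\alpha s/(n+2)^3$.

*Proof:* Choose a witness point in $M$ for each of the given subfamilies. Replace each set by the convex hull of the witnesses it contains, and let $X$ be the convex hull of all witnesses. The new sets are compact subsets of the original ones, and the given subfamilies remain feasible.

By Theorem 1, each of these subfamilies has a member that meets the list $\overline Q$ of the other $k$ members. Assign the subfamily to those $k$ members. Some $k$-element subfamily receives at least
$$\alpha\binom s{k+1}\Big/\binom sk=\frac{\alpha(s-k)}{k+1}\ge\frac{\alpha s}{(k+1)^2}$$
assignments. Each assignment supplies a different member of $\mathcal F$ that meets its list. By (2) this list has at most $2^kL$ points, so one of them lies in the required number of sets.

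For $d=1$, use Theorem 2 with $k$ replaced by $n+1$. The list then has at most $n+2$ points. ∎

**Remark 2:** No positive fraction can be guaranteed from subfamilies of size $m=n+d$. Consider the $mR$ hyperplanes $x_j=a$ with $j\in[m]$ and $a\in[R]$. At least a fraction $m!/m^m$ of their $m$-element subfamilies share an integer point, but no point lies in more than $m$ of them. The smallest tuple size that gives linear dependence on $\alpha$ thus lies between $n+d+1$ and $n+2d+1$, and equals $n+2$ when $d=1$.

## V. CONCLUSIONS

For finite lists of designs within a fixed budget, at most $n+2d$ constraints of a feasible mixed-integer convex family are missed by the list computed from the others. The length of the lists does not depend on the domain or on the complexity of the constraints. When the budget can be met robustly, this gives sample sizes of the same order as in the continuous theory. It also reduces the tuple size in the linear fractional Helly theorem from $(n+1)2^d$ to $n+2d+1$.

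Two questions remain. The first is whether $n+2d$ can be replaced by $n+d$ in Theorem 1. Theorem 2 shows that it can for $d=1$, and Theorem 4 shows that $n+d$ is the correct coefficient over a long horizon. The second is how much the lists can be shortened.
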